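\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\AM}{\operatorname{ApproxMean}}

\title{Integrating High-Dimensional Functions by a Linear Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gamarnik and Smedira that a product of nearly constant potentials on a bounded degree hypergraph can be integrated over $[0,1]^n$ deterministically, to relative error $O(1/n)$, in time $n^{O(\log n)}$. The proof rests on one identity and one inequality. The identity writes the Gibbs mean of a function as the sum of the means of two new functions. The inequality says that the new functions have smaller total weight than the old one. No conditioning on partial assignments, derivative estimates or complex analysis are needed, and the hypotheses are slightly weaker than the original ones. A refinement of the same argument gives polynomial running time.
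\end{abstract}

\section{Introduction}

In this paper, we revisit the deterministic approximation of $\int_{[0,1]^n} f\,d\lambda$, where $f$ is a product of positive potentials attached to the edges of a hypergraph on $n$ vertices. Such an integral is the partition function of a graphical model with continuous spins. It is usually estimated by sampling, since a Riemann sum for it has exponentially many terms.

Gamarnik and Smedira \cite{GS} found a deterministic algorithm for potentials that vary by a factor of $1+O(1/(\eta\Delta))$, where $\Delta$ bounds the number of edges at a vertex and $\eta$ the number of its neighbors. Their proof follows the correlation decay method of \cite{BG,Weitz}. It expresses a marginal probability as a rational function of conditional marginals in smaller models, bounds the gradient of this function, and uses a lower bound on the marginals to pass from additive to relative error.

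A second route is due to Barvinok \cite{Bar24}. He shows that the partition function has no zeros in a complex disc, by an induction that controls the angles between conditional partition functions, and then truncates the Taylor series of its logarithm. For $\eta\ge2$ this covers the range of \cite{GS}. For large $\eta$ it allows much stronger interactions than either \cite{GS} or the present paper. See \cite{Bar26} for Gaussian and exponential measures.

Our aim is a simpler proof of the theorem in \cite{GS}. The Riemann sum is a product of Gibbs means of single potentials, so it is enough to estimate the mean of a function $h$ of few variables. Averaging one variable of $h$ against its conditional distribution does not change the mean. That distribution is a large multiple of the uniform distribution plus a small remainder. The uniform part produces a function of fewer variables. The remainder produces a function that may have more variables, but is small. If we weigh a function by its maximum times an exponential in its number of variables, the total weight falls by a constant factor. We repeat this $O(\log n)$ times, add up the constants that have appeared, and discard everything else. The recursion is linear and the Gibbs distribution stays the same throughout, so the error analysis is the triangle inequality.

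The ingredients have a history. Separating a fixed part from a conditional distribution is Doeblin's classical device. It drives the perfect samplers of Galves, L\"ocherbach and Orlandi \cite{GLO} and of Anand and Jerrum \cite{AJ}. The work closest to ours in method is that of Feng, Guo, Wang, Wang and Yin \cite{FGWWY}, who count deterministically by resolving Glauber dynamics backwards in time and enumerating the random choices. Our recursion can be viewed as an averaged form of these backward procedures. Stating it for functions removes the need to construct a random process, prove that it samples correctly, and bound the tail of its running time. Exponential weights of our kind are familiar from the Kirkwood--Salsburg equations \cite{Ruelle}, and were used recently to propagate quantum observables \cite{FFFRSS}. The product formula is the standard edge-by-edge reduction, see \cite[Section 2.3]{FGWWY}. We use no result from these works without proof.

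Gamarnik and Smedira also conjectured that polynomial time is possible. In this direction, Barvinok \cite{Bar24} states that the technique of Patel and Regts \cite{PR} makes his algorithm polynomial for finite spin spaces. Yin and Zhang \cite{YZ} obtain time polynomial in both $n$ and the number of spin values for sufficiently weak pairwise interactions. We include a direct proof of the conjectured bound, which the proof of the main theorem does not use.

Section \ref{model} states the results. Section \ref{prelim} proves the identity and Section \ref{decay} the inequality. Section \ref{alg} turns them into an algorithm, and Section \ref{cont} completes the proof of the main theorem. Section \ref{poly} gives the polynomial time refinement.

\section{Model and the results}\label{model}

Let $G=(V,E)$ be a hypergraph with $n$ vertices and $m\ge1$ nonempty edges. Every vertex $v$ lies in at most $\Delta$ edges, and the set $\Gamma(v)$ of other vertices sharing an edge with $v$ has size at most $\eta$, where $\eta\ge1$. Thus $m\le\Delta n$, and $|e|\le\eta+1$ for every edge. Put
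\[
f(\y)=\prod_{e\in E}\Phi_e(\y),\qquad I=\int_{[0,1]^n}f\,d\lambda,
\]
where $\Phi_e$ depends only on the coordinates in $e$. We assume that there are constants $c_e>0$ and $k>0$ such that, on $[0,1]^n$,
\begin{equation}\label{assum}
c_e\le\Phi_e(\y)\le c_e\Big(1+\frac1{2\eta\Delta}\Big),\qquad
|\Phi_e(\y)-\Phi_e(\y')|\le kc_e\|\y-\y'\|_2 .
\end{equation}
Arithmetic operations, table look-ups and evaluations of a potential have unit cost.

\begin{theorem}[Main Result]\label{main}
Under \eqref{assum}, there is a deterministic algorithm which, given $\varepsilon\in(0,1]$, returns $\tilde I$ with $|\tilde I/I-1|\le\varepsilon$. For fixed $k,\Delta,\eta$, its running time is $(n/\varepsilon)^{O(\log(n/\varepsilon))}$.
\end{theorem}

Taking $\varepsilon=1/n$ gives Theorem 1 of \cite{GS}. Indeed, the assumptions there are
\[
c_e\le\Phi_e\le(1-\delta)^{1/2\Delta}c_e\Big(1+\frac{\log(1+1/\eta)}{2\Delta}\Big),
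\qquad \|\nabla\Phi_e\|_2\le kc_e,
\]
and these imply \eqref{assum} by $\log(1+x)\le x$ and the mean value theorem.

\begin{theorem}[Polynomial Time]\label{fptas}
The running time in Theorem \ref{main} can be reduced to $(n/\varepsilon)^{O(1)}$, with an exponent depending only on $k,\Delta,\eta$.
\end{theorem}

Dividing $\Phi_e$ by $c_e$, we take $c_e=1$ from now on. Each $\Phi_e$ is then Lipschitz in the maximum norm with constant $L=k\sqrt{\eta+1}$. For an integer $N\ge1$, let $\D=\{0,\frac1N,\dots,\frac{N-1}N\}^V$. The Riemann sum of $f$, and the Gibbs mean of a function $h:\D\to\R$, are
\[
Z(G)=N^{-n}\sum_{\D}f,\qquad \mean h_G=\frac{\sum_{\D}hf}{\sum_{\D}f}.
\]
List the edges as $e_1,\dots,e_m$ and let $G_i=(V,\{e_1,\dots,e_i\})$. Every $G_i$ satisfies our assumptions with the same $k,\Delta,\eta$, and $Z(G_0)=1$. Hence
\begin{equation}\label{product}
Z(G)=\prod_{i=1}^m\frac{Z(G_i)}{Z(G_{i-1})}=\prod_{i=1}^m\mean{\Phi_{e_i}}_{G_{i-1}},
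\end{equation}
and our task is to estimate Gibbs means. We drop the subscript when the hypergraph is fixed.

\section{Preliminary Results}\label{prelim}

Let $A_v$ be the operator that averages a function on $\D$ over the $N$ values of $y_v$, with the other coordinates held fixed. Define
\[
a=1-\frac1{2\eta},\qquad W_v=\prod_{e\ni v}\Phi_e,\qquad p_v=\frac{W_v}{A_vW_v}.
\]
The function $p_v$ involves only $v$ and its neighbors. By \eqref{assum}, $1\le W_v\le\exp(\frac1{2\eta})\le 1/a$, so
\begin{equation}\label{pv}
p_v\ge a,\qquad A_vp_v=1.
\end{equation}

A \emph{table} is a function $h:\D\to\R$ together with a set $S(h)\subseteq V$ whose coordinates determine the value of $h$. It is stored as a list of $N^{|S(h)|}$ numbers. To \emph{split} $h$ at a vertex $v\in S(h)$ is to form the two tables
\begin{align*}
h_0&=aA_vh, & S(h_0)&=S(h)\setminus\{v\},\\
h_1&=A_v\big((p_v-a)h\big), & S(h_1)&=(S(h)\setminus\{v\})\cup\Gamma(v).
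\end{align*}

\begin{proposition}\label{identity}
$\mean h=\mean{A_v(p_vh)}=\mean{h_0}+\mean{h_1}$.
\end{proposition}

\begin{proof}
Since $f/W_v$ does not involve $y_v$, we have $f=p_vA_vf$. The operator $A_v$ is symmetric, so $\sum_\D hf=\sum_\D(p_vh)\,A_vf=\sum_\D A_v(p_vh)\,f$. Finally, $A_v(p_vh)=h_0+h_1$.
\end{proof}

\section{Weight Decay}\label{decay}

Define the \emph{weight} of a table by
\[
w(h)=z^{|S(h)|}\,\|h\|_\infty,\qquad\text{where } z=1+\frac1\eta .
\]
Note that $|\mean h|\le w(h)$ and $z^\eta<2.8$.

\begin{lemma}[Weight Decay]\label{contraction}
Every split satisfies $w(h_0)+w(h_1)\le\theta\,w(h)$, where $\theta=\frac{\eta+0.9}{\eta+1}<1$.
\end{lemma}

\begin{proof}
We have $\|h_0\|_\infty\le a\|h\|_\infty$, and \eqref{pv} gives $\|h_1\|_\infty\le(1-a)\|h\|_\infty$. Both tables lose the vertex $v$, and $h_1$ gains at most $\eta$ vertices. Therefore
\[
w(h_0)+w(h_1)\le\frac{a+(1-a)z^\eta}{z}\,w(h)\le\frac{1+1.8/(2\eta)}{1+1/\eta}\,w(h)=\theta\,w(h).\qedhere
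\]
\end{proof}

\section{The Approximation Algorithm}\label{alg}

Algorithm \ref{alg:mean} splits to depth $d$ and keeps only the constants.

\begin{algorithm}[ht]
\caption{$\AM_G(h,d)$}\label{alg:mean}
\KwData{Hypergraph $G$, table $h$, depth $d\ge0$}
\KwResult{Estimate of $\mean h_G$}
\lIf{$S(h)=\emptyset$}{\Return the constant value of $h$}
\lIf{$d=0$}{\Return $0$}
Split $h$ into $h_0,h_1$ at the first vertex $v$ of $S(h)$\;
\Return $\AM_G(h_0,d-1)+\AM_G(h_1,d-1)$\;
\end{algorithm}

\begin{lemma}\label{error}
The output of Algorithm \ref{alg:mean} is within $\theta^dw(h)$ of $\mean h$. It is computed in time $O(2^d\Delta N^{|S(h)|+\eta d+1})$.
\end{lemma}

\begin{proof}
If $S(h)=\emptyset$ there is no error, and if $d=0$ the error is at most $|\mean h|\le w(h)$. Otherwise, Proposition \ref{identity}, induction on $d$ and Lemma \ref{contraction} bound the error by
\[
\theta^{d-1}w(h_0)+\theta^{d-1}w(h_1)\le\theta^dw(h).
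\]
Fewer than $2^{d+1}$ tables are formed. Each has at most $|S(h)|+\eta d$ vertices, and each entry costs $O(\Delta N)$ operations.
\end{proof}

\section{From Discrete to Continuous}\label{cont}

It remains to choose the mesh and the depth.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\gamma=\varepsilon/(4m)$, and take the least integers $N,d$ with $N\ge L/\gamma$ and $12\,\theta^d\le\gamma$. The algorithm returns
\[
\tilde I=\prod_{i=1}^m\AM_{G_{i-1}}(\Phi_{e_i},d),\qquad\text{where } S(\Phi_e)=e.
\]
We have $w(\Phi_e)\le2z^{\eta+1}\le12$, so by Lemma \ref{error} each factor in \eqref{product} is estimated to within $\gamma$. These factors are at least $1$. Thus $\tilde I/Z(G)$ lies between $(1-\gamma)^m$ and $(1+\gamma)^m$.

Rounding $\y\in[0,1)^n$ down to a point of $\D$ changes each $\Phi_e(\y)\ge1$ by at most $L/N\le\gamma$. Multiplying over the edges and integrating over $\y$ shows that $Z(G)/I$ lies between the same two numbers. Hence
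\[
1-\varepsilon\le(1-\gamma)^{2m}\le\tilde I/I\le(1+\gamma)^{2m}\le\exp(\varepsilon/2)\le1+\varepsilon .
\]
For fixed $k,\Delta,\eta$ we have $m=O(n)$, $N=O(n/\varepsilon)$ and $d=O(\log(n/\varepsilon))$, so Lemma \ref{error} gives the stated running time.
\end{proof}

The algorithm does not need to know the constants $c_e$. Rescaling the potentials leaves every $p_v$ unchanged, and $\AM$ is linear in $h$.

\section{Polynomial Running Time}\label{poly}

Algorithm \ref{alg:mean} forms only polynomially many tables. It is quasi-polynomial because each new variable enters a table at full precision. We now split $p_v$ further, according to how many digits of the variables are read. This resembles a Kalikow decomposition \cite{GGLO}, with precision in the role of range. Charging more depth for the more expensive terms follows an idea of Li, Lu and Yin \cite{LLY}.

\begin{proof}[Proof of Theorem \ref{fptas}]
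Define the constants $\tau=\theta^{1/3}\in(\frac12,1)$ and $B=2+\lceil144\Delta L/(1-\tau)\rceil$. Let $N=B^\ell$ with $\ell\ge1$, so that every coordinate of a point of $\D$ has $\ell$ digits in base $B$.

\emph{The split.} For $1\le j\le\ell$, let $W_{v,j}(\y)$ be the value of $W_v$ after every coordinate of $\y$ is truncated to its first $j$ digits. Put $p_{v,j}=W_{v,j}/A_vW_{v,j}$ and $p_{v,0}=a$. Keep $h_0=aA_vh$, and replace $h_1$ by the tables
\[
h_j=A_v\big((p_{v,j}-p_{v,j-1})h\big),\qquad S(h_j)=(S(h)\setminus\{v\})\cup\Gamma(v),\qquad 1\le j\le\ell .
\]
Since $p_{v,\ell}=p_v$, Proposition \ref{identity} gives $\mean h=\sum_{j=0}^\ell\mean{h_j}$.

\emph{The weights.} The function $p_{v,1}$ satisfies \eqref{pv}, so the proof of Lemma \ref{contraction} still gives $w(h_0)+w(h_1)\le\theta w(h)$. Let $j\ge2$. Changing the factors of $W_v$ one at a time shows that $|W_{v,j}-W_{v,j-1}|\le2\Delta LB^{1-j}$, and the same bound holds after applying $A_v$. Both functions and their averages take values in $[1,2]$, so $|p_{v,j}-p_{v,j-1}|\le6\Delta LB^{1-j}$. As $z^\eta<3$, we obtain $w(h_j)\le18\Delta LB^{1-j}w(h)$. Consequently
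\begin{equation}\label{budget}
\sum_{j=0}^\ell\frac{w(h_j)}{\tau^{j+1}}
\le\Big(\frac\theta{\tau^2}+18\Delta L\sum_{j\ge2}2^{j+1}B^{1-j}\Big)w(h)
=\Big(\tau+\frac{144\Delta L}{B-2}\Big)w(h)\le w(h).
\end{equation}

\emph{The error.} Use this split in Algorithm \ref{alg:mean}, form only the tables $h_j$ with $j<d$, and return
\[
\sum_{j=0}^{\min(\ell,\,d-1)}\AM_G(h_j,\,d-j-1).
\]
We claim that the error is at most $\tau^dw(h)$. The base cases are as before. A term with $j<d$ contributes an error of at most $\tau^{d-j-1}w(h_j)$ by induction. So does an omitted term with $j\ge d$, because $|\mean{h_j}|\le w(h_j)$ and $\tau^{d-j-1}\ge1$. Summing and using \eqref{budget} proves the claim.

\emph{The cost.} The maximum number $C(d)$ of calls satisfies $C(d)\le1+\sum_{i<d}C(i)$, so $C(d)\le2^d$. Store each table as a list indexed by the digits it involves, rather than by whole coordinates. The initial table $\Phi_e$ involves at most $(\eta+1)\ell$ digits. Passing from $h$ to $h_j$ adds only the first $j$ digits of each neighbor of $v$, at most $\eta j$ in all, and lowers the depth by $j+1$. Every table therefore has at most $B^{(\eta+1)\ell+\eta d}$ entries, and each entry again costs $O(\Delta N)$ operations.

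Now take the least $\ell\ge1$ and $d$ with $B^\ell\ge L/\gamma$ and $12\,\tau^d\le\gamma$, where $\gamma=\varepsilon/(4m)$. The argument of Section \ref{cont} gives $|\tilde I/I-1|\le\varepsilon$. Both $\ell$ and $d$ are $O(\log(n/\varepsilon))$ and $B$ is constant, so the total time is $(n/\varepsilon)^{O(1)}$.
\end{proof}

\end{document}
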